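# The Weak\* Closure in the Representation Formula for Clarke Subdifferential and the Complexity of Critical Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representation formula for Clarke subdifferential of a lower semicontinuous function ends with the $w^*$ closure of a convex set. We show that this closure can be replaced by a fixed countable number of sequential closures if and only if the Banach space is reflexive. In the process we determine the sets of Clarke critical points of continuous functions. They are exactly the $F_{\sigma\delta}$ sets in an infinite dimensional reflexive space, exactly the coanalytic sets in a separable nonreflexive space, and all sets in $L^\infty[0,1]$.

## 1. Introduction

Much work has gone into expressing Clarke subdifferential $\partial_C f$ of a lower semicontinuous function through simpler subgradients at nearby points; see Rockafellar [18], Borwein and Strójwas [5], Borwein and Ioffe [3], Mordukhovich and Shao [15], and Ivanov [11]. The last step is always a closed convex hull. Let $\partial_G f$ and $\partial_G^\infty f$ be the G-subdifferential and the singular G-subdifferential, whose definitions are recalled in Section 2. In every Banach space ([11], Proposition 1.7)

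$$\partial_C f(x)=\mathrm{cl}^*\,\Gamma_f(x),\quad\text{where }\ \Gamma_f(x)=\mathrm{co}\big(\partial_G f(x)+\partial_G^\infty f(x)\big). \tag{1}$$

In smooth spaces and in Asplund spaces, Theorems 1.6 and 1.8 of [11] represent $\partial_G f$, $\partial_G^\infty f$, and hence $\partial_C f$, by $w^*$ limits of sequences of smooth subgradients of controlled rank. The closures used there for $\partial_G f$ and $\partial_G^\infty f$ are closures of bounded sets. In a separable space, such as $L^1[0,1]$, they are therefore sequential. The set $\Gamma_f(x)$, however, may be unbounded. We ask whether the closure in (1) can be made sequential as well.

We allow transfinite iteration, and even bounded nets. The *derived sets* of $A\subset X^*$ are given by $A^{(0)}=A$,

$$A^{(\alpha+1)}=\bigcup_{k\in\mathbb N}\mathrm{cl}^*\big(A^{(\alpha)}\cap kB_{X^*}\big),$$

and by taking unions at limit ordinals. Since $w^*$ convergent sequences are bounded, $A^{(\alpha)}$ contains the $\alpha$-th iterated sequential closure of $A$.

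Fix throughout a nondecreasing $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\to0$, for example $\omega(t)=t\log(e+1/t)$. Let $\mathcal F_\omega$ be the class of functions $f=q+u$ on $X$ such that $q\in X^*$,

$$|u(x)-u(y)|\le\omega(\|x-y\|)\ \text{ for } x\ne y,\qquad \partial_G^\infty f(x)=\{0\}\ \text{ for all }x.$$

**Theorem 1.1.** *Let $X$ be a Banach space.*

(i) *If $X$ is reflexive, then $\partial_C f(x)$ is the norm closure of $\Gamma_f(x)$, and so equals $\Gamma_f(x)^{(1)}$, for every lower semicontinuous $f$ and every $x\in\mathrm{dom} f$.*

(ii) *If $X$ is not reflexive, then there is $f\in\mathcal F_\omega$ such that for every countable ordinal $\alpha$ some $x\in X$ satisfies*
$$0\in\partial_C f(x)\setminus\Gamma_f(x)^{(\alpha)}.$$

Part (i) is the well known consequence of (1) and Mazur's theorem. Part (ii) comes from a study of the *critical set*
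$$\mathrm{Crit} f=\{x\in\mathrm{dom} f;\ 0\in\partial_C f(x)\}.$$

**Theorem 1.2.** *The sets $\mathrm{Crit} f$, where $f:X\to\mathbb R$ is continuous, are exactly*

(i) *the $F_{\sigma\delta}$ subsets of $X$, if $X$ is reflexive and infinite dimensional;*

(ii) *the coanalytic subsets of $X$, if $X$ is separable and not reflexive;*

(iii) *all subsets of $X$, if $X=\ell_\infty$ or $X=L^\infty[0,1]$.*

*In each case every such set is the critical set of a function from $\mathcal F_\omega$.*

In particular, this settles the matter for $L^p[0,1]$ for all $1\le p\le\infty$. The condition $\omega(t)/t\to\infty$ cannot be replaced by a Lipschitz bound. Indeed, for locally Lipschitz $f$ the set $\Gamma_f(x)$ is bounded and $\mathrm{Crit} f$ is closed.

For separable $X$ we call a subset of $X\times X^*$ Borel, or analytic, if its intersection with each Polish space $X\times(kB_{X^*},w^*)$ is so.

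**Corollary 1.3.** *For a separable Banach space $X$ the following are equivalent.*

(a) *$X$ is reflexive.*

(b) *The graph of $\partial_C f$ is Borel for every lower semicontinuous $f$.*

(c) *The graph of $\partial_C f$ is analytic for every $f\in\mathcal F_\omega$.*

(d) *The Clarke tangent cone of every closed $S\subset X$ is Borel measurable, that is, $\{a\in S;\ T_C(S,a)\cap U\neq\emptyset\}$ is Borel for every open $U\subset X$.*

In a separable space the graphs of $\partial_G f$ and $\partial_G^\infty f$ are always Borel, see Section 2. Sums, convex hulls, countable unions and intersections, and sequential limits all preserve analyticity of graphs. So if $X$ is separable and not reflexive, no fixed countable combination of these operations produces $\partial_C f$ from $\partial_G f$ and $\partial_G^\infty f$ for all $f$.

**Corollary 1.4.** *Let $X$ be separable and not reflexive. The sets $f(\mathrm{Crit} f)$ of critical values of continuous functions on $X$ are exactly the $\boldsymbol\Sigma^1_2$ subsets of $\mathbb R$. Consequently, the assertion that all of them are Lebesgue measurable is independent of ZFC.*

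All our examples come from the following key fact, which prescribes the G-subdifferential at every point at once.

**Theorem 1.5.** *Let $X\ne\{0\}$ be a Banach space, $q\in X^*$, $C_0=q+B_{X^*}$ and $O_0=X$. For $j\ge1$ let $O_j\subset X$ be open and let $C_j\supset C_0$ be convex and $w^*$ compact. Put $\sigma_j(h)=\max\langle C_j,h\rangle$ and assume that*

$$\text{for each } h\in X \text{ there are } h_j\to h \text{ with }\ \limsup_{j\to\infty}\sigma_j(h_j)\le\sigma_0(h). \tag{2}$$

*Then for every closed nowhere dense $E\subset X$ there is $f\in\mathcal F_\omega$ such that $f=q$ on $E$ and*

$$\partial_G f(x)=\bigcup\{C_j;\ j\geq 0,\ x\in\mathrm{cl}\,O_j\},\qquad\forall x\in X. \tag{3}$$

The closest earlier result is due to Ostrovskii [16], who extended work of his own and of Silber [19]. He showed that for every countable successor ordinal, the dual of each nonreflexive space contains a convex set whose derived sets reach its $w^*$ closure exactly at that ordinal. Like him, we index a basic sequence of Singer–Pełczyński type by a tree and restrict functionals to its span. His theorem concerns individual convex sets and does not involve subdifferentials. Here unboundedly many ordinals occur for a single function, and it is the dependence on $x$ that gives Theorem 1.2 and excludes other formulae. That nonreflexivity can produce non-Borel sets is known from Kaufman's work [13] on norm attaining functionals.

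Enlarging a subdifferential by inserting small cones at many points is an idea from Borwein and Wang [6] and Borwein, Moors and Wang [4]. For other results on prescribed subdifferentials see [9]. These works treat locally Lipschitz functions, for which the above phenomena cannot occur. Examples of nonclosed subdifferential graphs and normal cones are given in [2].

Section 2 recalls the definitions and proves Theorem 1.5. The remaining results are proved in Section 3.

## 2. Preliminaries. Functions with prescribed G-subdifferential

All spaces are real, $B_X$ is the closed unit ball and $B(x;\varepsilon)=x+\varepsilon B_X$. The norm on $X\times\mathbb R$ is $\|x\|+|t|$. We write $t^+=\max\{t,0\}$. The distance function of a set $S$ is $\rho_S$, with $\rho_\emptyset=\infty$, and
$$d^-\rho_S(c,w)=\liminf_{t\to0^+,\,w'\to w}\frac{\rho_S(c+tw')-\rho_S(c)}{t}.$$

**Definition 2.1.** ([3]; [11], Definition 3.1) Let $S$ be closed and $a\in S$. A functional $\xi$ belongs to $N_{G,k}(S,a)$ if, whenever $\varepsilon>0$ and $Y$ is a finite dimensional subspace, one can find $c\in B(a;\varepsilon)$ and a functional $\zeta$ with
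$$|\langle\zeta-\xi,w\rangle|\le\varepsilon\|w\|\quad\text{and}\quad\zeta(w)\le k\,d^-\rho_S(c,w),\qquad\forall w\in Y.$$
We put $N_G=\bigcup_{k\in\mathbb N}N_{G,k}$.

Let $S=\mathrm{epi} f$ and $a=(x,f(x))$. Then $p\in\partial_G f(x)$ means $(p,-1)\in N_G(S,a)$, and $p\in\partial_G^\infty f(x)$ means $(p,0)\in N_G(S,a)$. It is immediate from the definition that the graph of $N_{G,k}(S,\cdot)$ is norm$\times w^*$ closed. Since a lower semicontinuous function is Borel, the graphs of $\partial_G f$ and $\partial_G^\infty f$ are Borel when $X$ is separable.

We use the following facts from [8], Sections 2.1 and 2.4. The Clarke derivative $\rho_S^\circ(a;w)$ is upper semicontinuous in $(a,w)$ and is the support function of the $w^*$ compact convex set $\partial_C\rho_S(a)$. For $a\in S$ this set contains $0$, and the tangent cone and its polar cone are

$$T_C(S,a)=\{w;\ \rho_S^\circ(a;w)\le0\},\qquad N_C(S,a)=\mathrm{cl}^*\bigcup_{k\in\mathbb N}k\,\partial_C\rho_S(a). \tag{4}$$

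Finally, $p\in\partial_C f(x)$ means $(p,-1)\in N_C(\mathrm{epi} f,(x,f(x)))$.

The next lemma is a standard invariance argument, cf. [7, 20].

**Lemma 2.2.** *Let $S$ be a closed subset of a Banach space, let $W$ be closed, bounded and convex, $b\in S$ and $t>0$. Assume that for each $c\in S\cap(b+[0,t]W)$ there is $w\in W$ such that $c+\lambda w\in S$ for all small $\lambda>0$. If $W\neq\emptyset$, then $S\cap(b+tW)\ne\emptyset$.*

**Proof.** The set $M=\{(s,c);\ 0\le s\le t,\ c\in S\cap(b+sW)\}$ is closed and contains $(0,b)$. Take $\kappa>0$ with $\kappa(1+\sup_{W}\|w\|)<1$. Ekeland's principle, applied to the function $-s$, gives $(s,c)\in M$ such that
$$s'-s\le\kappa\big(|s'-s|+\|c'-c\|\big),\qquad\forall (s',c')\in M.$$
Suppose that $s<t$ and choose $w$ for this $c$. By convexity of $W$ we have $(s+\lambda,c+\lambda w)\in M$ for small $\lambda>0$. Then $\lambda\le\kappa\lambda(1+\|w\|)<\lambda$, which is absurd. So $s=t$. $\square$

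Let now the data of Theorem 1.5 be given and put $\tau_j=\sigma_j-q$. These functions are sublinear, and there is a nondecreasing sequence $(L_n)$ such that
$$\|h\|\le\tau_j(h)\le L_n\|h\|,\qquad j\le n.$$
We say that $u$ is of *type* $(j,\theta)$ on $V$ if
$$u(y')-u(y)\le\theta\,\tau_j(y'-y),\qquad\forall y,y'\in V.$$
This property is preserved by finite maxima and minima, by adding constants, and by increasing $\theta$. It holds on $X$ for $\theta\tau_j(\cdot-z)$, for $-\theta\tau_j(z-\cdot)$, and for all $\theta$-Lipschitz functions.

We call $u:X\to\mathbb R$ *$n$-admissible* if each point has an open neighborhood $V$ such that, for some $j\le n$ and $\theta\in(0,1)$, we have $V\subset O_j$ and $u$ is of type $(j,\theta)$ on $V$. Such a function is $L_n$-Lipschitz locally, and hence on $X$.

**Lemma 2.3.** *Let $u$ be $n$-admissible, $i\le n$, $z\in O_i$, $\gamma\in(0,1)$ and $\delta>0$. There is an $n$-admissible $\tilde u$ such that $\tilde u=u$ outside $B(z;\delta)$, $|\tilde u-u|\le\delta$, and*
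$$\tilde u(y)=\tilde u(z)+\gamma\,\tau_i(y-z)\quad\text{for } y \text{ near } z.$$

**Proof.** We may assume that $u(z)=0$. Take $V$, $j$, $\theta$ for the point $z$ and fix $\theta'\in(\theta,1)$. Choose $d>0$ with $2L_nd\le\delta$ and $B(z;d)\subset V\cap O_i$. Put $s=(\theta'-\theta)d/2$.

First we make $u$ constant near $z$. For $y\in V$ let
$$v(y)=\max\Big\{-\theta'\big(\tau_j(z-y)-s\big)^+,\ \min\big\{u(y),\ \theta'\big(\tau_j(y-z)-s\big)^+\big\}\Big\}.$$
This function is of type $(j,\theta')$ on $V$. On $V$ we also have
$$-\theta\tau_j(z-y)\le u(y)\le\theta\tau_j(y-z),$$
and $\theta'(t-s)\ge\theta t$ for $t\ge d/2$. Hence $v(y)=u(y)$ if $\|y-z\|\ge d/2$. Setting $v=u$ outside $V$, we get an $n$-admissible function. It vanishes on $B(z;2r)\subset B(z;d)$, where $r=s/(2L_n)$.

The function
$$g(y)=\gamma\min\big\{\tau_i(y-z),\ (r-\|y-z\|)^+\big\}$$
is of type $(i,\gamma)$ on $X$, vanishes outside $B(z;r)$, and equals $\gamma\tau_i(y-z)$ near $z$. Put $\tilde u=v+g$. Then $\tilde u=g$ on $B(z;2r)\subset O_i$ and $\tilde u=v$ outside $B(z;r)$, so $\tilde u$ is $n$-admissible. The $L_n$-Lipschitz functions $u$ and $\tilde u$ agree at $z$ and outside $B(z;d)$. Thus $|\tilde u-u|\le2L_nd\le\delta$. $\square$

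**Proof of Theorem 1.5.** *Step 1: construction of $f$.* Choose integers $0\le i_n\le n$, $n\ge1$, so that each $i\ge0$ occurs infinitely often. Since $\omega$ is nondecreasing and $\omega(t)/t\to\infty$ as $t\to0$, there are $\delta_n\in(0,2^{-n}]$ with

$$\min\{2L_nt,\,2\delta_n\}\le2^{-n}\omega(t),\qquad\forall t>0. \tag{5}$$

Start with $u_0=0$ and $E_0=E$. Suppose that we have an $(n-1)$-admissible $u_{n-1}$ and a closed nowhere dense $E_{n-1}$. Let $D_n$ be a maximal $1/n$-separated subset of $O_{i_n}\setminus E_{n-1}$. The set $E_n=E_{n-1}\cup D_n$ is again closed and nowhere dense.

At each $z\in D_n$ modify $u_{n-1}$ by Lemma 2.3, with $i=i_n$, $\gamma=1-2^{-n}$ and
$$\delta=\min\{1/(3n),\ \delta_n,\ 2^{-n-1}\rho_{E_{n-1}}(z)\}.$$
The corresponding balls are at mutual distance at least $1/(3n)$. So all the modifications can be made simultaneously, and the resulting function $u_n$ is $n$-admissible. On the ball around $z$ we have $\rho_{E_{n-1}}\ge\rho_{E_{n-1}}(z)/2$. Therefore

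$$|u_n-u_{n-1}|\le\min\{\delta_n,\ 2^{-n}\rho_{E_{n-1}}\}. \tag{6}$$

Let $u$ be the uniform limit of $(u_n)$ and put $f=q+u$. By (6), $f=q$ on $E$. Since $u_n-u_{n-1}$ is $2L_n$-Lipschitz, (5) and (6) give $|u(x)-u(y)|\le\omega(\|x-y\|)$ for $x\ne y$.

If $z\in D_n$, then (6) yields $|u(y)-u_n(y)|\le2^{-n}\|y-z\|$ for all $y$. Consequently

$$u(y)-u(z)\ge(1-2^{1-n})\,\tau_{i_n}(y-z)\quad\text{for } y\text{ near }z. \tag{7}$$

For the rest of the proof fix $x\in X$ and put $S=\mathrm{epi} f$, $a=(x,f(x))$ and $J=\{j\ge0;\ x\in\mathrm{cl}\,O_j\}$. Note that $0\in J$.

*Step 2: $C_i\subset\partial_G f(x)$ for $i\in J$.* Let $p\in C_i$, and let $n$ run over the indices with $i_n=i$. The set $O_i\setminus E_{n-1}$ is dense in $O_i$, so by maximality there are $z_n\in D_n$ with $\|z_n-x\|\le2/n$. Put
$$p_n=q+(1-2^{1-n})(p-q),\qquad \xi_n=(p_n,-1),\qquad a_n=(z_n,f(z_n)),$$
and take an integer $k\ge\sup_n\|\xi_n\|$.

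Since $p-q\le\tau_i$, (7) shows that $f-p_n$ has a local minimum at $z_n$. Thus $\xi_n(b-a_n)\le0$ for $b\in S$ near $a_n$, and for such $b$ and any $c$,
$$\xi_n(c-a_n)\le\xi_n(c-b)\le k\|c-b\|.$$
If $c$ is close to $a_n$, only such $b$ matter in computing $\rho_S(c)$, so $\xi_n(c-a_n)\le k\rho_S(c)$. Hence $\xi_n\le k\,d^-\rho_S(a_n,\cdot)$. As $a_n\to a$ and $\xi_n\to(p,-1)$ in norm, $(p,-1)\in N_{G,k}(S,a)$.

*Step 3: if $\xi\in N_{G,k}(S,a)$, then $\xi\le0$ on $\mathrm{epi}\,\sigma_j$ for some $j\in J$.* Suppose not. The sets $\mathrm{epi}\,\sigma_j$ are cones, so for each $j\in J$ there is $w_j\in\mathrm{epi}\,\sigma_j$ with $\xi(w_j)=1$.

Put $\varepsilon=1/(4k)$. Write $w_0=(h,t_0)$ and take $h_j$ from (2). Then $(h_j,\max\{t_0,\sigma_j(h_j)\})\to w_0$. So there is $j_0$ such that $\mathrm{epi}\,\sigma_j$ meets $B(w_0;\varepsilon)$ for all $j>j_0$. Let
$$H=\mathrm{co}\{w_j;\ j\in J,\ j\le j_0\},\qquad W=H+\varepsilon B_{X\times\mathbb R},\qquad R=\sup_{w\in W}\|w\|.$$
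The set $H$ is compact, $\xi=1$ on $H$, and $W$ is closed and convex.

Choose $\eta>0$ so that $U=B(x;(3+R)\eta)$ misses each $O_j$ with $j\le j_0$ and $j\notin J$. Then $W$ meets $\mathrm{epi}\,\sigma_j$ whenever $O_j$ meets $U$.

Put $f_n=q+u_n$ and $S_n=\mathrm{epi} f_n$. Let $(y,s)\in S_n$ with $y\in U$. By admissibility there is $j$ such that $y\in O_j$ and $f_n(y')-f_n(y)\le\sigma_j(y'-y)$ for $y'$ near $y$. If $w\in W\cap\mathrm{epi}\,\sigma_j$, then $(y,s)+\lambda w\in S_n$ for small $\lambda>0$. Lemma 2.2 now gives, for every $n$,

$$S_n\cap(b+tW)\neq\emptyset,\qquad\forall b\in S_n\cap B(a;3\eta),\ \forall t\in(0,\eta]. \tag{8}$$

Fix $c\in B(a;\eta)$ and $t\in(0,\eta]$. Take $b_n\in S_n$ with $\|c-b_n\|\le\rho_{S_n}(c)+1/n$. We have $|\rho_{S_n}-\rho_S|\le\sup|u_n-u|\to0$ and $\rho_S(c)\le\eta$, so $b_n\in B(a;3\eta)$ for large $n$. By (8),
$$\min_{w\in H}\rho_{S_n}(c+tw)\le\|c-b_n\|+\varepsilon t.$$
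Passing to the limit, we get $\min_{w\in H}\rho_S(c+tw)\le\rho_S(c)+\varepsilon t$. Now let $t\to0$ and use the compactness of $H$. It follows that for each $c\in B(a;\eta)$ there is $w\in H$ with $d^-\rho_S(c,w)\le\varepsilon$.

On the other hand, Definition 2.1 with $Y=\mathrm{span}\,H$ provides $c\in B(a;\eta)$ and $\zeta$ such that
$$1/2\le\zeta(w)\le k\,d^-\rho_S(c,w),\qquad\forall w\in H.$$
Hence $1/2\le k\varepsilon=1/4$, and this contradiction completes Step 3.

For $\xi=(p,-1)$, Step 3 says that $p\le\sigma_j$, that is $p\in C_j$, for some $j\in J$. Together with Step 2 this proves (3). For $\xi=(p,0)$ it says that $p\le0$ on $X$, so $p=0$. Since $0\in N_G(S,a)$, we get $\partial_G^\infty f(x)=\{0\}$. $\square$

**Remark.** By Step 2, every G-subgradient of this $f$ is a norm limit of subgradients with affine supporting functions. So in Theorem 1.1 (ii) nothing is lost by passing from $\partial_G f$ to the sequential sets of [11]. The failure lies entirely in the last closure.

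In infinite dimensions condition (2) can always be arranged by moving the sets far away in a pair of opposite directions. The first of the next two lemmas supplies the directions.

**Lemma 2.4.** *Let $Z\subset X$ be a closed subspace of infinite codimension. There are a $w^*$ null sequence $(e_j^*)$ of norm one functionals vanishing on $Z$, and vectors $e_j\in X$, such that $e_i^*(e_j)=\delta_{ij}$.*

**Proof.** By the Josefson–Nissenzweig theorem ([10], Chapter XII), the dual of every infinite dimensional Banach space contains a $w^*$ null sequence of norm one. Applying it to $X/Z$, we get such a sequence $(g_n)$ in $Z^\perp$.

Suppose that $e_i$, $e_i^*$ are chosen for $i<j$. The functionals $g_n'=g_n-\sum_{i<j}g_n(e_i)e_i^*$ vanish on $Z$ and at $e_1,\dots,e_{j-1}$, and $\|g_n'-g_n\|\to0$. Take $n\ge j$ with $\|g_n'-g_n\|<2^{-j}$ and put $e_j^*=g_n'/\|g_n'\|$. This functional is not in the span of the preceding ones. So their common kernel contains some $e_j$ with $e_j^*(e_j)=1$. Since $\|e_j^*-g_n\|\le2^{1-j}$, the sequence $(e_j^*)$ is $w^*$ null. $\square$

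**Lemma 2.5.** *Let $(e_j^*)$ be $w^*$ null with $\|e_j^*\|=1$, let $q\in X^*$, and let $E$ be closed and nowhere dense. For $j\ge1$ let $O_j^+$, $O_j^-$ be open, let $Q_j\subset X^*$ be nonempty, convex and $w^*$ compact, and let*
$$M_j\ge j\big(1+\max_{p\in Q_j}\|p\|\big).$$
*Then Theorem 1.5 provides $f\in\mathcal F_\omega$, equal to $q$ on $E$, such that for all $x$*

$$\Gamma_f(x)=\mathrm{co}\Big((q+B_{X^*})\ \cup\bigcup_{j:\,x\in\mathrm{cl}\,O_j^+}(Q_j+M_je_j^*)\ \cup\bigcup_{j:\,x\in\mathrm{cl}\,O_j^-}(Q_j-M_je_j^*)\Big). \tag{9}$$

*In particular, $Q_j\subset\Gamma_f(x)$ if $x\in\mathrm{cl}\,O_j^+\cap\mathrm{cl}\,O_j^-$.*

**Proof.** Put $C_j^\pm=\mathrm{co}\big((q+B_{X^*})\cup(Q_j\pm M_je_j^*)\big)$. It is enough to check (2) for the sequence $C_1^+,C_1^-,C_2^+,\dots$

Choose $y_j\in2B_X$ with $e_j^*(y_j)=1$. Given $h\in X$, let
$$h_j^\pm=h-\big(e_j^*(h)\pm j^{-1/2}\big)y_j.$$
Then $h_j^\pm\to h$ and $\pm e_j^*(h_j^\pm)=-j^{-1/2}$. Therefore
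$$\max\langle Q_j\pm M_je_j^*,\,h_j^\pm\rangle\le\big(1+\max_{p\in Q_j}\|p\|\big)\big(\|h_j^\pm\|-j^{1/2}\big)\to-\infty.$$
So for large $j$ the support function of $C_j^\pm$ at $h_j^\pm$ equals $\sigma_0(h_j^\pm)$, which tends to $\sigma_0(h)$. $\square$

## 3. Clarke subdifferential and critical sets

Let $\mathbb N^{<\mathbb N}$ be the set of finite sequences of natural numbers. For such a sequence $s$, we write $|s|$ for its length and $si$ for its extension by $i$. For $\nu\in\mathbb N^{\mathbb N}$, the initial segment of length $n$ is $\nu|n$. A set $P\subset X$ is *Souslin* if

$$P=\bigcup_{\nu\in\mathbb N^{\mathbb N}}\ \bigcap_{n\ge0}F_{\nu|n} \tag{10}$$

with closed sets $F_s$. One may assume that $F_{si}\subset F_s$.

We use the following standard facts, see [14]. Countable unions of Souslin sets are Souslin. In a Polish space the Souslin sets are the analytic sets, and their complements are called coanalytic. Analytic sets are preserved by countable unions and intersections and by Borel images and preimages. The real line contains a coanalytic set that is not analytic. A subset of $\mathbb R$ is $\boldsymbol\Sigma^1_2$ if it is a continuous image of a coanalytic set or, equivalently, the projection of a coanalytic subset of $\mathbb R^2$.

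There are two ways to recognize a noncritical point $x\in\mathrm{dom} f$. By polarity,

$$x\notin\mathrm{Crit} f\iff\exists h\in X:\ (h,-1)\in T_C(\mathrm{epi} f,(x,f(x))). \tag{11}$$

By (1) and the separation theorem,

$$x\notin\mathrm{Crit} f\iff\exists h\in X:\ \sup\langle\Gamma_f(x),h\rangle<0. \tag{12}$$

We begin with the upper estimates of complexity.

**Proposition 3.1.** (i) *If $X$ is separable and $f$ is lower semicontinuous, then $\mathrm{Crit} f$ is coanalytic.*

(ii) *If $X$ is reflexive and $S\subset X$ is closed, then the graph of $N_C(S,\cdot)$ is $F_{\sigma\delta}$ in $X\times(X^*,w^*)$. Moreover, $\mathrm{Crit} f$ is $F_{\sigma\delta}$ for every continuous $f:X\to\mathbb R$.*

**Proof.** (i) By (4) and (11), the complement of $\mathrm{Crit} f$ is the union of the Borel set $X\setminus\mathrm{dom} f$ and the projection of the Borel set
$$\big\{(x,h)\in\mathrm{dom} f\times X;\ \rho^\circ_{\mathrm{epi} f}\big((x,f(x));(h,-1)\big)\le0\big\}.$$

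(ii) Let $G_{k,m}$ be the set of pairs $(a,\xi)$ with $a\in S$ and $\xi\in k\,\partial_C\rho_S(a)+m^{-1}B_{X^*}$. The last condition means that
$$\xi(w)\le k\rho_S^\circ(a;w)+m^{-1}\|w\|,\qquad\forall w\in X,$$
so $G_{k,m}$ is closed. The union in (4) is a convex cone, and by reflexivity its $w^*$ closure is its norm closure. Hence the graph of $N_C(S,\cdot)$ is $\bigcap_m\bigcup_kG_{k,m}$. For the last assertion apply this in $X\times\mathbb R$ to $S=\mathrm{epi} f$, and take the preimage under the continuous map $x\mapsto((x,f(x)),(0,-1))$. $\square$

**Proposition 3.2.** *In an infinite dimensional Banach space every $F_{\sigma\delta}$ set $A$ is the critical set of some $f\in\mathcal F_\omega$.*

**Proof.** Write $A=\bigcap_mA_m$, where the $A_m$ are decreasing $F_\sigma$ sets. Choose closed sets $F_j$ and positive integers $m(j)$, $j\ge1$, so that $A_m=\bigcup\{F_j;\ m(j)=m\}$. Consider the open sets
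$$O_j^\pm=\mathrm{int}F_j\cup\big\{x\notin F_j;\ \pm\sin(1/\rho_{F_j}(x))>1/2\big\},$$
which are empty if $F_j$ is. On a segment joining $x\in F_j$ to $y\notin F_j$, the function $\rho_{F_j}$ takes all small positive values. So each boundary point of $F_j$ lies in the closures of both sets. By continuity no point outside $F_j$ does. Thus
$$\mathrm{cl}\,O_j^+\cap\mathrm{cl}\,O_j^-=F_j.$$

Fix $h_0\in X$ and $p_0\in X^*$ with $\|h_0\|=\|p_0\|=p_0(h_0)=1$. Apply Lemma 2.4 to $Z=\mathbb Rh_0$. After replacing $e_j$ by $e_j-p_0(e_j)h_0$, we also have $p_0(e_j)=0$. Let $f$ be given by Lemma 2.5 with
$$q=-3p_0,\qquad Q_j=\{-p_0/m(j)\},\qquad M_j=\max\{2j,\ 2^j\|e_j\|\},\qquad E=\emptyset.$$

If $x\in A$, then $-p_0/m\in\Gamma_f(x)$ for every $m$, and so $x\in\mathrm{Crit} f$.

Let $x\notin A_m$ for some $m$. Then $m(j)<m$ whenever $x\in F_j$. For these $j$ put $s_j=0$. For every other $j$ choose a sign $s_j=\pm1$ such that $x\notin\mathrm{cl}\,O_j^{-s_j}$. Let
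$$h=h_0-\sum_js_jM_j^{-1}e_j.$$
Then $\|h\|\le2$, $p_0(h)=1$ and $M_je_j^*(h)=-s_j$.

We evaluate at $h$ the functionals appearing in (9). Those in $q+B_{X^*}$ give at most $-1$. If $x\in F_j$, both functionals with index $j$ give $-1/m(j)<-1/m$. If $x\notin F_j$, only $-p_0/m(j)+s_jM_je_j^*$ can appear, and it gives less than $-1$. By (12), $x\notin\mathrm{Crit} f$. $\square$

The remaining examples are reduced to a question about intersections of cones.

**Lemma 3.3.** *Let $Z\subset X$ be a closed subspace of infinite codimension, let $K\subset Z$ be a closed convex cone, and let $x^*\in X^*$ satisfy $\|h\|\le x^*(h)$ on $K$. For $i$ in a countable set $I$, let $U_i\subset X$ be open and let $K_i\subset K$ be a closed convex cone. Put*
$$K(x)=K\cap\bigcap\{K_i;\ x\in\mathrm{cl}\,U_i\}.$$
*For every closed nowhere dense $E$, Theorem 1.5 provides $f\in\mathcal F_\omega$ such that $f=-2x^*$ on $E$,*
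$$\mathrm{Crit} f=\{x;\ K(x)=\{0\}\},$$
*and $\sup\langle\Gamma_f(x),h\rangle\le-\|h\|$ for all $x\in X$ and $h\in K(x)$.*

**Proof.** We may assume that $(X,K)$ is one of the pairs $(U_i,K_i)$. Let $K_i^\circ=\{p\in X^*;\ p\le0\text{ on }K_i\}$ and $q=-2x^*$. Enumerate $I\times\mathbb N$, and for the $j$-th pair $(i,m)$ put
$$O_j^+=O_j^-=U_i,\qquad Q_j=q+(K_i^\circ\cap mB_{X^*}).$$
Take $e_j^*\in Z^\perp$ from Lemma 2.4 and $f$ from Lemma 2.5.

Let $h\in K(x)$. Then $q(h)\le-2\|h\|$ and $e_j^*(h)=0$ for all $j$. So (9) gives $\sup\langle\Gamma_f(x),h\rangle\le-\|h\|$. In particular, $x\notin\mathrm{Crit} f$ if $K(x)\ne\{0\}$.

Conversely, let $x\notin\mathrm{Crit} f$ and take $h$ from (12). As $\Gamma_f(x)\ne\emptyset$, we have $h\neq0$. If $x\in\mathrm{cl}\,U_i$, then $q+K_i^\circ\subset\Gamma_f(x)$. So $h$ is bounded above on the cone $K_i^\circ$, and $h\in K_i$ by the bipolar theorem. Thus $h\in K(x)$. $\square$

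**Proposition 3.4.** *Let $X$ be nonreflexive. There are a closed separable subspace $Z$ and a nonzero $q\in X^*$ with the following property. For every Souslin set $P\subset X$ and every closed nowhere dense $E$, Theorem 1.5 provides $f\in\mathcal F_\omega$ such that $f=q$ on $E$, $\mathrm{Crit} f=X\setminus P$, and*

$$\forall x\in P\ \ \exists h\in Z:\quad\sup\langle\Gamma_f(x),h\rangle<0. \tag{13}$$

**Proof.** Every nonreflexive space contains a basic sequence in $B_X$ on which some $x^*\in X^*$ is identically $1$. See [17], or apply [1], Theorem 1.5.6, to the set $B_X\cap\{x^*=1\}$ with $\|x^*\|=2$, which is not weakly compact. After dropping every other term, the closed span $Z$ of this sequence has infinite codimension.

Label the terms as $v_s$, $s\in\mathbb N^{<\mathbb N}$, and denote the coordinates of $h\in Z$ by $h_s$. Let $K$ be the set of all $h\in Z$ such that

$$h_s\ge0\ \text{ and }\ \sum_{i\in\mathbb N}h_{si}\le\tfrac12h_s\ \text{ for all }s,\qquad x^*(h)\ge2h_\emptyset. \tag{14}$$

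The infinite sums may be replaced by all their partial sums, so $K$ is a closed convex cone. For $h\in K$ we have $\|h\|\le\sum_sh_s=x^*(h)$.

For every $\nu\in\mathbb N^{\mathbb N}$ the nonzero vector
$$h^\nu=\sum_{n\ge0}2^{-n}v_{\nu|n}$$
lies in $K$. Conversely, let $0\ne h\in K$. Adding the middle inequalities of (14) over all $s$, we get $x^*(h)-h_\emptyset\le x^*(h)/2$, that is, $x^*(h)\le2h_\emptyset$. By the last condition in (14), all the middle inequalities must be equalities, and $h_\emptyset=x^*(h)/2>0$. So whenever $h_s>0$, some $h_{si}$ is positive. Hence there is $\nu$ with $h_{\nu|n}>0$ for all $n$.

Now write $P$ as in (10), with $F_{si}\subset F_s$. Apply Lemma 3.3 with
$$U_s=\{x;\ \rho_{F_s}(x)>2^{-|s|}\},\qquad K_s=\{h\in K;\ h_s=0\},$$
and put $q=-2x^*$. It remains to show that $K(x)\ne\{0\}$ if and only if $x\in P$.

If $x\in\bigcap_nF_{\nu|n}$, then $x\notin\mathrm{cl}\,U_{\nu|n}$ for all $n$, and so $h^\nu\in K(x)$.

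If $0\ne h\in K(x)$, take $\nu$ with all $h_{\nu|n}>0$. Then $x\notin U_{\nu|n}$ for all $n$. For $m\le n$ it follows that
$$\rho_{F_{\nu|m}}(x)\le\rho_{F_{\nu|n}}(x)\le2^{-n}.$$
Letting $n\to\infty$, we see that $x\in F_{\nu|m}$ for all $m$. Thus $x\in P$. $\square$

**Proof of Theorem 1.2.** Part (i) follows from Propositions 3.1 (ii) and 3.2, and part (ii) from Propositions 3.1 (i) and 3.4.

In part (iii) the space $X$ is the dual of a separable space, so countably many functionals separate its points. Let $(U_i)$ list the preimages of the open intervals with rational endpoints under these functionals. For $x\ne y$ there is then an $i$ with $x\in U_i$ and $y\notin\mathrm{cl}\,U_i$.

The cardinality of $X$ is the continuum. Also, $X$ contains $\ell_1([0,1])$ isometrically, because of the isometric embeddings $\ell_1([0,1])\subset C[0,1]^*\subset\ell_\infty\subset L^\infty[0,1]$. Given $A\subset X$, put $P=X\setminus A$. We can choose a family $(v_y)_{y\in P}$ in $X$ that is isometrically equivalent to the unit vector basis of $\ell_1(P)$ and whose closed span $Z$ has infinite codimension.

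Let $K\subset Z$ be the cone of vectors with nonnegative coordinates, and let $x^*\in X^*$ extend the sum of the coordinates. Apply Lemma 3.3 with
$$K_i=\{h\in K;\ h_y=0\text{ whenever }y\notin\mathrm{cl}\,U_i\}.$$
If $x\in P$, then $v_x\in K(x)$. If $x\notin P$ and $h\in K(x)$, the separation property of $(U_i)$ gives $h_y=0$ for each $y\in P$. Hence $\mathrm{Crit} f=A$. $\square$

We shall twice use the following observation. If $A$ is a coanalytic subset of a finite dimensional subspace $L\subset X$, then $X\setminus A$ is Souslin in $X$. Indeed, it is the union of the Souslin set $L\setminus A$ and the $F_\sigma$ set $X\setminus L$.

**Proof of Theorem 1.1.** Only (ii) needs a proof. Let $L\subset X$ be a one dimensional subspace and let $A\subset L$ be coanalytic but not analytic. Take $Z$ and $f$ from Proposition 3.4 with $P=X\setminus A$. Let $\pi:X^*\to Z^*$ be the restriction map, and put
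$$G_\alpha=\big\{(x,p)\in L\times Z^*;\ p\in(\pi\Gamma_f(x))^{(\alpha)}\big\}.$$

We claim that for countable $\alpha$ the set $G_\alpha$ meets each Polish space $L\times(kB_{Z^*},w^*)$ in an analytic set. By (3), $G_0$ is the union, over finite sets $I$ of indices, of the closed sets
$$\Big(L\cap\bigcap_{j\in I}\mathrm{cl}\,O_j\Big)\times\pi\Big(\mathrm{co}\bigcup_{j\in I}C_j\Big).$$
At a limit ordinal we take a countable union. Since $Z$ is separable, $(x,p)\in G_{\alpha+1}$ if and only if for some $k$ there is $(p_n)\in(kB_{Z^*})^{\mathbb N}$ such that $p_n\to p$ in the $w^*$ topology and $(x,p_n)\in G_\alpha$ for all $n$. Thus $G_{\alpha+1}$ is a countable union of projections of analytic sets. The claim follows by induction.

Fix a countable $\alpha$. The set $A_\alpha=\{x\in L;\ (x,0)\in G_\alpha\}$ is analytic, and $A_\alpha\subset A$ by (13). As $A$ is not analytic, there is $x\in A\setminus A_\alpha$. Then $0\in\partial_C f(x)$, because $A=\mathrm{Crit} f$.

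The map $\pi$ is $w^*$ continuous and does not increase norms. By induction, $\pi(\Gamma_f(x)^{(\alpha)})\subset(\pi\Gamma_f(x))^{(\alpha)}$. Since $x\notin A_\alpha$, we conclude that $0\notin\Gamma_f(x)^{(\alpha)}$. $\square$

**Proof of Corollary 1.3.** The graph of $\partial_C f$ is the preimage of the graph of $N_C(\mathrm{epi} f,\cdot)$ under the Borel map $(x,p)\mapsto((x,f(x)),(p,-1))$, defined for $x\in\mathrm{dom} f$. So (a) implies (b) by Proposition 3.1 (ii), and (b) clearly implies (c). Under (c) every $f\in\mathcal F_\omega$ has an analytic critical set, which gives (a) by Theorem 1.2 (ii).

Assume (a). Since the closure in (4) is then a norm closure, polarity gives
$$\rho_{T_C(S,a)}(w)=\sup\langle N_C(S,a)\cap B_{X^*},w\rangle=\sup_k\ \max\big\langle k\,\partial_C\rho_S(a)\cap B_{X^*},w\big\rangle.$$
Each maximum is upper semicontinuous in $a\in S$, because $\partial_C\rho_S$ has norm$\times w^*$ closed graph. So the left hand side is a Borel function of $a$. Every open subset of $X$ is a countable union of open balls, and (d) follows.

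If (a) fails, identify $X$ with $X_0\times\mathbb R$, where $X_0$ is a closed hyperplane. This is harmless, as $T_C$ does not depend on the choice of an equivalent norm ([8], Theorem 2.4.5). The space $X_0$ is not reflexive, so it carries a continuous $f$ whose critical set is not Borel. By (11), condition (d) fails for $S=\mathrm{epi} f$ and $U=X_0\times(-\infty,0)$. $\square$

**Proof of Corollary 1.4.** By Proposition 3.1 (i), the set $f(\mathrm{Crit} f)$ is $\boldsymbol\Sigma^1_2$ for continuous $f$.

Conversely, let $V\subset\mathbb R$ be $\boldsymbol\Sigma^1_2$. Take $q$ from Proposition 3.4 and a two dimensional subspace $E\subset X$ on which $q$ is not zero. Using $q$ as the first coordinate on $E$, we find a coanalytic $A\subset E$ with $q(A)=V$. Proposition 3.4 gives a continuous $f$ with $\mathrm{Crit} f=A$ and $f=q$ on $E$. Hence $f(\mathrm{Crit} f)=V$.

Finally, the axiom of constructibility yields a nonmeasurable $\boldsymbol\Sigma^1_2$ set, whereas Martin's axiom with the negation of the continuum hypothesis makes all $\boldsymbol\Sigma^1_2$ sets measurable; see [12], Chapters 25 and 26. $\square$
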